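\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}

\title[Identifiability of Phylogenetic Mixtures]{A Short Proof of Generic
Identifiability for Phylogenetic Mixtures with a Common Tripartition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A phylogenetic mixture is a convex combination of distributions from Markov
models on trees. Kagy and Sullivant gave a criterion for the generic
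identifiability of mixtures on $r$ binary trees that share a tripartition with
two parts of size at least $k$. It concerns standard models on more than two
states that have a rank property, an extended rank property and a No Shuffling
Property. We give a short proof by elementary linear algebra. The proof shows
that the No Shuffling Property need not be assumed, and that the extended rank
property can be replaced by the existence of one transition matrix with positive
entries. For the same class of trees and $r\le 2^k-k$, it gives generic
identifiability for the Jukes-Cantor, Kimura, strand symmetric and general
Markov models with no machine computation.
\end{abstract}

\maketitle

\section{Introduction}

A phylogenetic model describes how a character, such as a site in a DNA
sequence, changes along the edges of a tree. Every edge carries a transition
matrix, and only the states at the leaves are observed. The general Markov model
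(GMM) allows all transition matrices. The strand symmetric (SSM), Kimura
3-parameter (K3P), Kimura 2-parameter (K2P) and Jukes-Cantor (JC) models impose
successively more symmetry on them.

Inference under such a model relies on the distribution at the leaves
determining the tree and the numerical parameters. If it does so outside a
proper algebraic subset of the parameter space, the model is
\emph{generically identifiable}. For a single tree this is classical
\cite{Chang}. In a mixture model every site belongs to one of $r$ hidden
classes, each with its own tree and parameters, and the difficulty is to
separate the classes.

For two or three classes on unrelated trees, there are results for several
group-based models \cite{APRS,HS,LS}. Profile mixtures on a single tree are
treated in \cite{YAR}. Rhodes and Sullivant \cite{RS} proved generic
identifiability for general Markov mixtures with exponentially many classes,
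provided the trees share two sufficiently deep splits. A generic statement need
not pass to a submodel, so this left the symmetric models open.

Kagy and Sullivant \cite{KS} addressed those models by isolating four properties
under which the argument of \cite{RS} goes through. Their proof finds common
splits, applies Kruskal's theorem \cite{Kruskal} to identify a mixture on
subtrees, and then extends to the full trees. Two of the four properties are
laborious to check. For the \emph{extended rank property} they use a three-case
analysis in Fourier coordinates, and for the \emph{No Shuffling Property} a
computation with random tensors.

Our purpose is to give a proof in which neither check is needed. It rests on two
observations, each about a pair of leaves.
\begin{itemize}
\item Whether a flattening detects a missing split can be settled by a dimension
count on two leaves at each side of the split (Lemma~\ref{lem:rank}). Under the
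rank property, the count only says that not every square matrix is symmetric.
For JC it says that $11+8<20$.
\item Shuffling is excluded, for all models at once, by one example made from
the identity matrix and a positive matrix (Lemma~\ref{lem:shuffle}). The reason
is that a positive matrix commutes with no nonscalar diagonal matrix.
\end{itemize}
Given these, we compare two representations of a mixture directly. An easy
special case of Kruskal's theorem suffices, and we prove it.

Several ingredients are borrowed. The use of flattening ranks, of three-way
tensors on two subtrees and an extra leaf, and of contracted edges comes from
\cite{RS}. So does the idea of sorting hidden states by the commutation
equations of \cite{Strassen,AR}. Sylvester's rank inequality was applied to
flattenings of mixtures in \cite{YAR}, where the ranks of the factors were found
by computer. Lemma~\ref{lem:JC} is a condensed form of the monomial count in
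\cite{KS}.

Section~\ref{sec:statement} states the results. Section~\ref{sec:background}
collects the facts about trees and tensors that we use. The main theorem is
proved in Section~\ref{sec:general}, and Section~\ref{sec:JC} treats the five
models named above.

\section{Definitions and Statement of the Main Results}\label{sec:statement}

This section fixes our conventions and recalls the hypotheses of \cite{KS}.

Trees have leaf set $[n]$ and are rooted at an interior vertex. A tree is
\emph{binary} if its interior vertices have degree three. Deleting an edge
divides the leaves into a \emph{split} $D|E$, and deleting a vertex of degree
three divides them into a \emph{tripartition} $A|B|C$. We say that the tree
\emph{displays} these.

A \emph{Markov model} $\mu$ on $\kappa$ states consists of a set $\cM$ of
$\kappa\times\kappa$ stochastic matrices and a set $\cR$ of root distributions.
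A property is \emph{generic} if it holds outside a proper Zariski closed subset
of the parameter space. As usual, $\cM$ and $\cR$ are taken to have irreducible
Zariski closures, as convex sets do. This is what allows a single example to
prove a generic statement, both here and in \cite{KS,RS}.

The numerical parameter $s$ on a tree $T$ consists of an element of $\cR$ and an
element of $\cM$ for each edge. It defines random states $X_v\in[\kappa]$ at the
vertices, and $\psi_T(s)$ denotes their joint distribution at the leaves. A
\emph{mixture} on $\bT=(T_1,\dots,T_r)$ is a distribution
\[
P=\pi_1P_1+\dots+\pi_rP_r,\qquad P_i=\psi_{T_i}(s_i),
\]
where $\pi$ is a probability vector. For disjoint sets of leaves $A$ and $B$,
the \emph{flattening} $\Flat_{A|B}(P)$ is the matrix giving the joint
distribution of $X_A=(X_a)_{a\in A}$ and $X_B$. Any other leaves are summed out.

\begin{definition}
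For $k\ge1$, the class $\cT(r,n,k)$ consists of the $r$-tuples of binary trees
on $[n]$ that display a common tripartition $A|B|C$ with $\#A,\#B\ge k$.

The trees and numerical parameters are \emph{generically identifiable} in this
class if the following holds for each $\bT\in\cT(r,n,k)$ and generic $(s,\pi)$.
Whenever parameters $(s',\pi')$ on some $\bT'\in\cT(r,n,k)$ give the same
mixture, the classes can be reordered so that $T'_i=T_i$, $\pi'_i=\pi_i$ and
$s'_i=s_i$ for all $i$.
\end{definition}

The tripartitions of $\bT$ and $\bT'$ may differ, and $(s',\pi')$ need not be
generic. We keep the customary conventions for a single tree
\cite[Section~2.2]{RS}: the root is not to be identified, so one is fixed for
each binary tree, and $s'_i=s_i$ is meant up to renaming the states at interior
vertices.

\begin{definition}[\cite{KS}]
In the first two items the trees are arbitrary, so stars are allowed, and $P_i$
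is a generic distribution of the model on $T_i$.
\begin{itemize}
\item The \emph{rank property} $RP(r,k)$ says that for all trees
$T_1,\dots,T_r$ on $[k]$, the $r\kappa$ columns of the matrices
$\Flat_{[k-1]|k}(P_i)$ are linearly independent.
\item The \emph{extended rank property} $ERP(r,k)$ asks for the same
independence when $T_1$ is instead a tree on $[k+1]$ that does not display
$[k-1]|\{k,k+1\}$, and contributes the $\kappa^2$ columns of
$\Flat_{[k-1]|\{k,k+1\}}(P_1)$.
\item The model is \emph{standard} if it is generically identifiable on single
trees, $\cM$ contains the identity $I$, and there are $M_1,M_2\in\cM$ such that
each column of $M_1$ is linearly independent of each other column of $M_1$ and
of each column of $M_2$.
\end{itemize}
\end{definition}

The No Shuffling Property of \cite{KS} says, roughly, that slices of different
generic $P_i$ cannot be assembled into a distribution on one tree. We never
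assume it. Our first result is \cite[Theorem~2.5]{KS}, with its last sentence
added.

\begin{theorem}\label{thm:main}
Let $\mu$ be a Markov model on $\kappa>2$ states, and assume that
\begin{enumerate}
\item $\mu$ is standard,
\item $RP(r,k)$ holds,
\item $ERP(r,k)$ holds,
\item the No Shuffling Property holds, $r\le\kappa^{k-1}$, and $n\ge 2k+1$.
\end{enumerate}
Then the trees and numerical parameters are generically identifiable in
$\cT(r,n,k)$. Moreover, \textup{(4)} can be omitted, and \textup{(3)} can be
replaced by the condition that some matrix in $\cM$ has only positive entries.
\end{theorem}

Our second result contains \cite[Corollary~2.6]{KS}.

\begin{theorem}\label{thm:JC}
Let $\mu$ be a Markov model on four states that contains the Jukes-Cantor
matrices and the uniform root distribution, such as JC, K2P, K3P, SSM or GMM. If
$n\ge2k+1$ and $r\le 2^k-k$, then the trees and numerical parameters are
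generically identifiable in $\cT(r,n,k)$.
\end{theorem}

This range cannot be reached by quoting Theorem~\ref{thm:main}. It includes
$r=k=2$, while $RP(2,2)$ would require eight independent vectors in
$\mathbb{R}^4$. The rank property is proved in \cite[Section~7]{KS} for
$r\le 2^{k-1}-k+1$, which is the same bound with $k$ lowered by one. We obtain
the full range by deducing both theorems from Proposition~\ref{prop:general}.

\section{Trees, Tensors and Flattenings}\label{sec:background}

Here we record the background for the proof, all of which is well known.

By irreducibility, a rational function of the parameters that is defined and
nonzero at one point is so generically, and finitely many generic properties
hold simultaneously. Conditional probabilities and minors of flattenings are
such functions. Thus one example suffices to prove a generic lower bound on a
rank, or the generic failure of an equation.

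Given $X_v$, the states in different components of $T-v$ are independent.
(Distributions conditioned on a null event may be chosen arbitrarily.) Hence the
flattening of $\psi_T(s)$ along a displayed split has rank at most $\kappa$.
Summing out leaves never increases the rank of a flattening.

\begin{lemma}\label{lem:edge}
If a binary tree does not display the bipartition $D|E$ of its leaves, then some
edge has leaves of both $D$ and $E$ on each of its sides.
\end{lemma}

\begin{proof}
The subtrees spanned by $D$ and by $E$ share a vertex, since otherwise an edge
would separate them. Each contains at least two of the three edges at that
vertex, so they share an edge.
\end{proof}

The next lemma is the elementary case of Kruskal's theorem. It goes back to
Jennrich and Harshman; see \cite{Harshman,LRA}.

\begin{lemma}\label{lem:tensor}
Suppose that
\begin{equation}\label{eq:two}
\sum_{h} w_h\,\alpha_h\otimes\beta_h\otimes\gamma_h
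=\sum_{h} w'_h\,\alpha'_h\otimes\beta'_h\otimes\gamma'_h,
\end{equation}
where each sum has $N$ terms and all the vectors are probability vectors. If the
matrix $\sum_h w_h\,\alpha_h\otimes\beta_h$ has rank $N$ and the $\gamma_h$ are
distinct, then the two sums have the same terms up to order. Also, the $w_h$ are
nonzero, and $(\alpha_h)$ and $(\beta_h)$ are linearly independent families.
\end{lemma}

\begin{proof}
Summing out the third factor writes a matrix of rank $N$ in two ways as a sum of
$N$ matrices of rank at most one. So all weights are nonzero, and each of the
families $\alpha,\beta,\alpha',\beta'$ is independent. Fix $g$, and apply to the
middle factor a functional $\varphi$ that is $1$ on $\beta'_g$ and $0$ on the
other $\beta'_h$:
\[
\sum_h w_h\varphi(\beta_h)\,\alpha_h\otimes\gamma_h
=w'_g\,\alpha'_g\otimes\gamma'_g .
\]
The right side has rank one. The $\alpha_h$ are independent and no two
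$\gamma_h$ are proportional, so exactly one term on the left is nonzero. For
that term $\alpha_h=\alpha'_g$ and $\gamma_h=\gamma'_g$. Since the $\alpha'_g$
are distinct, $g\mapsto h$ is a bijection. Independence of the $\alpha_h$ in
\eqref{eq:two} now gives $w_h\beta_h=w'_g\beta'_g$.
\end{proof}

\section{A General Identifiability Theorem}\label{sec:general}

In this section we show that two suitable mixtures of star trees are enough for
identifiability, and we deduce Theorem~\ref{thm:main}. Put $N=r\kappa$, and
write $M(x)$ for row $x$ of a matrix $M$.

\begin{definition}
A model is \emph{positive} if $\cM$ contains $I$ and an invertible matrix $M$
with positive entries, and $\cR$ contains a distribution $p$ with positive
entries.

A \emph{star system} on $m\ge2$ leaves is an array of invertible matrices
$M_{ij}\in\cM$, for $i\in[r]$ and $j\in[m]$, such that the $N$ tensors
\[
\tau_{i,x}=M_{i1}(x)\otimes\dots\otimes M_{im}(x),
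\qquad i\in[r],\ x\in[\kappa],
\]
are linearly independent. Its \emph{width} is the dimension of the span of their
marginals $M_{i1}(x)\otimes M_{i2}(x)$ on the first two leaves.
\end{definition}

Inserting further leaves with invertible matrices from $\cM$ gives another star
system, because summing out the new leaves returns the old tensors.

\begin{prop}\label{prop:general}
Let $\mu$ be a positive model on $\kappa\ge3$ states, and let $k\ge2$. Suppose
that $\mu$ has star systems on $k$ and on $k+1$ leaves whose widths $\omega$ and
$\omega'$ satisfy
\[
\omega+\omega'<\kappa^2+\kappa .
\]
Let $P=\sum_i\pi_iP_i$ be a generic mixture on binary trees $T_1,\dots,T_r$. If
$P$ also equals a mixture $\sum_i\pi'_iP'_i$ on some $\bT'\in\cT(r,n,k)$, then
after reordering, $\pi'_i=\pi_i$ and $P'_i=P_i$ for all $i$.
\end{prop}

The next two lemmas assume the hypotheses of the proposition, and list the
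generic properties of $P$ that we need. They involve only finitely many choices
of leaves and vertices, so a generic $P$ satisfies them for all choices at once.
In every example below, $\pi$ is uniform, each root distribution is $p$, and
\emph{each edge that is not mentioned carries $I$}.

\begin{lemma}\label{lem:rank}
For generic parameters the following hold.
\begin{enumerate}
\item If $A$ and $B$ are disjoint sets of at least $k$ leaves each, then
$\rank\Flat_{A|B}(P)\ge N$.
\item If $D|E$ is a bipartition of $[n]$ with $\#D\ge k$ and $\#E\ge k+1$, and
some $T_i$ does not display it, then $\rank\Flat_{D|E}(P)>N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put the first star system on the pendant edges of $k$ leaves of $A$, so that
the $j$th of these edges carries $M_{ij}$ in $T_i$. Do the same in $B$. The
marginal on these $2k$ leaves is
$\sum_{i,x}\pi_ip(x)\,\tau_{i,x}\otimes\tau_{i,x}$, which has rank $N$.

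(2) Say that $T_1$ does not display $D|E$, and put $M$ on an edge $uv$ of $T_1$
given by Lemma~\ref{lem:edge}. Put the first star system on $k$ leaves of $D$
and the second on $k+1$ leaves of $E$. In each case choose the first leaf on the
side of $u$ and the second on the side of $v$. Sum out the unused leaves, and
let $F$ be the resulting flattening.

The leaves are independent given the class and the interior states. In class $1$
the interior states are described by the pair $(X_u,X_v)$, and in any other
class they are all equal. This gives $N-\kappa+\kappa^2$ hidden states, each of
positive probability. Therefore
\[
F=Y_D\,W\,Y_E^{T},
\]
where $W$ is an invertible diagonal matrix of size $N-\kappa+\kappa^2$, and the
columns of $Y_D$ and $Y_E$ are the conditional distributions of the chosen
leaves of $D$ and $E$.

Consider marginalization to the first two leaves as a linear map on the column
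space of $Y_D$. The columns from class $1$ are sent to the tensors
$M_{11}(x)\otimes M_{12}(y)$ for all $x,y$, so the image has dimension
$\kappa^2$. The columns of $Y_D$ include all $N$ tensors $\tau_{i,x}$, so the
kernel has dimension at least $N-\omega$. Hence
$\rank Y_D\ge \kappa^2+N-\omega$, and likewise
$\rank Y_E\ge\kappa^2+N-\omega'$. Sylvester's rank inequality gives
\[
\rank F\ \ge\ \rank Y_D+\rank Y_E-(N-\kappa+\kappa^2)
\ \ge\ N+\kappa^2+\kappa-\omega-\omega'\ >\ N. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shuffle}
Let $a,a'\in A$ be distinct leaves and let $c$ be any leaf. Suppose that each
$T_i$ has an edge cutting off a subtree with leaf set $A$, and let $v_i$ be an
interior vertex outside that subtree. For $h=(i,x)$, condition on class $i$ and
on $X_{v_i}=x$. Let $\gamma_h$ be the resulting distribution of $X_c$, and let
$Z_h$ be the $\kappa\times\kappa$ matrix giving that of $(X_a,X_{a'})$. For
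generic parameters the following hold.
\begin{enumerate}
\item The $N$ vectors $\gamma_h$ are distinct.
\item If $f\ne g$, and the class of $h$ differs from the classes of $f$ and of
$g$, then $Z_g$ is invertible and $Z_fZ_g^{-1}Z_h\ne Z_hZ_g^{-1}Z_f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) With $I$ on every edge, the vectors from one class are distinct unit
vectors. To distinguish vectors from two classes, put $M$ on the pendant edge of
$c$ in one of them.

(2) In the class of $h$, put $M$ on the pendant edges of $a$ and $a'$. Then
$Z_h$ has positive entries. In the class of $g$, put $M$ on the edge cutting off
$A$. In the classes of $f$ and $g$ we have $X_a=X_{a'}$, so $Z_f$ and $Z_g$ are
diagonal.

In the class $i$ of $g$, the joint distribution of $(X_{v_i},X_a)$ is
$\diag(p)M$ or its transpose, a positive invertible matrix. The diagonal of
$Z_g$ is a normalized row of this matrix. The diagonal of $Z_f$ is another
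normalized row if $f$ has the same class as $g$, and is a unit vector otherwise.
In both cases $Z_fZ_g^{-1}=Z_g^{-1}Z_f$ is diagonal and not scalar. Such a
matrix does not commute with the positive matrix $Z_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Let $A|B|C$, with $\#A,\#B\ge k$, be the common tripartition of the
\emph{competing} trees $T'_j$, displayed at vertices $v'_j$. Fix distinct leaves
$a,a'\in A$, $b\in B$ and $c\in C$.

The flattenings of $P$ along $A|B\cup C$ and $B|A\cup C$ have rank at most $N$.
By Lemma~\ref{lem:rank}(2), every $T_i$ displays both splits. Let $v_i$ be the
vertex of $T_i$ where the paths joining $a$, $b$ and $c$ meet. It lies on the
path from $b$ to $c$, so it is outside the subtree on $A$. Similarly it is
outside the subtree on $B$. Thus $A$, $B$ and $c$ lie in different components of
$T_i-v_i$.

Conditioning on the class and on the state at $v_i$, respectively $v'_j$, gives
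two expressions \eqref{eq:two} for the distribution of $(X_A,X_B,X_c)$, both
indexed by $[r]\times[\kappa]$. Lemmas~\ref{lem:rank}(1) and
\ref{lem:shuffle}(1) are the hypotheses of Lemma~\ref{lem:tensor}. So the
$\alpha'_{j,x}$ are a rearrangement of the $\alpha_{i,x}$.

We claim that this rearrangement respects classes. Fix $j$, and let $z$ be the
vertex of $T'_j$ where the paths joining $a$, $a'$ and $v'_j$ meet. Conditioning
on $X_z$ shows that the marginal of $\alpha'_{j,x}$ on $a,a'$ has the form
$R^T\Lambda_xR'$. Here $\Lambda_x$ is diagonal, and the rows of the square
matrices $R$ and $R'$ are the distributions of $X_a$ and $X_{a'}$ given $X_z$.
Diagonal matrices commute, so any three of these $\kappa$ marginals satisfy
\[
Z_fZ_g^{-1}Z_h=Z_hZ_g^{-1}Z_f\qquad\text{whenever $Z_g$ is invertible.}
\]
Suppose the $\kappa\ge3$ vectors $\alpha'_{j,x}$ came from more than one of the
original classes. Then we could choose three of them, one of which shares its
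class with neither of the other two. This contradicts
Lemma~\ref{lem:shuffle}(2), and the claim follows.

After reordering the classes, $\alpha_{i,1},\dots,\alpha_{i,\kappa}$ and
$\alpha'_{i,1},\dots,\alpha'_{i,\kappa}$ are therefore bases of the same space
$U_i$, and the sum $U_1+\dots+U_r$ is direct. The column space of
$\Flat_{A|B\cup C}(P_i)$ has dimension at most $\kappa$. It contains the column
space of
$\pi_i\Flat_{A|B}(P_i)=\sum_xw_{i,x}\,\alpha_{i,x}\otimes\beta_{i,x}$, which is
$U_i$, so it equals $U_i$. The same holds for $P'_i$. Taking the component in
$U_i$ of each column of $\Flat_{A|B\cup C}(P)$ now gives
$\pi_iP_i=\pi'_iP'_i$. Adding up the entries gives $\pi_i=\pi'_i$, and hence
$P_i=P'_i$.
\end{proof}

It remains to obtain the two star systems from the rank property.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $r=1$ is part of being standard, so let $r\ge2$. Then $RP(r,k)$ forces
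$\kappa^{k-1}\ge2\kappa$, so $k\ge3$. Since $I\in\cM$, a generic matrix of $\cM$
is invertible.

Apply $RP(r,k)$ to star trees with generic root distributions $p_i$ and matrices
$M_{ij}$. The columns of $\Flat_{[k-1]|k}(P_i)$ lie in the span of the $\kappa$
tensors $p_i(x)\,M_{i1}(x)\otimes\dots\otimes M_{i,k-1}(x)$. Since all $N$
columns are independent, the $p_i$ are positive and we have a star system on
$k-1$ leaves.

We use $ERP(r,k)$ only to find a positive matrix. Take $T_1$ with two interior
vertices, a root $u$ adjacent to the leaves $1$ and $k$, and a vertex $v$
adjacent to the other leaves. The leaves are independent given $(X_u,X_v)$, so a
flattening of $P_1$ can have rank $\kappa^2$ only if all $\kappa^2$ entries of
the matrix on $uv$ are nonzero. Thus $\cM$ contains a positive matrix. A generic
matrix of $\cM$ is then both positive and invertible, so $\mu$ is a positive
model.

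Now extend the star system in two ways. Repeating its first leaf gives a system
on $k$ leaves whose two-leaf marginals $M_{i1}(x)\otimes M_{i1}(x)$ are
symmetric matrices, so $\omega<\kappa^2$. Placing two leaves that carry $I$ in
front gives a system on $k+1$ leaves whose two-leaf marginals are diagonal
matrices, so $\omega'\le\kappa$. By Proposition~\ref{prop:general}, a generic
mixture determines the $\pi_i$ and $P_i$. Since $\mu$ is standard, $P_i$
determines $T_i$ and $s_i$.
\end{proof}

\section{The Jukes-Cantor Model and the Models That Contain It}\label{sec:JC}

To prove Theorem~\ref{thm:JC} we need identifiability on one tree, and star
systems for JC. The first is classical \cite{Chang}. We include a proof because
it follows quickly from Section~\ref{sec:background}.

\begin{lemma}\label{lem:single}
A positive model on $\kappa\ge2$ states is generically identifiable on single
binary trees.
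\end{lemma}

\begin{proof}
Let $P=\psi_T(s)=\psi_{T'}(s')$ with $s$ generic. If $T$ does not display $D|E$,
putting $M$ on the edge of Lemma~\ref{lem:edge} gives a flattening with
$\kappa^2$ nonzero entries, in distinct rows and columns. So
$\rank\Flat_{D|E}(P)>\kappa$, and $T'$ does not display $D|E$ either. A binary
tree has $2n-3$ splits and is determined by them, so $T'=T$.

Conditioning on the state at an interior vertex $v$, under $s$ and under $s'$,
gives an equation \eqref{eq:two} with $\kappa$ terms on each side. The
hypotheses of Lemma~\ref{lem:tensor} hold when every edge carries $I$, hence
generically. So after renaming the states at each $v$, the distribution of the
leaves given $X_v$ is the same under $s$ and $s'$.

For an edge $uv$ with split $D|E$, we have $\Flat_{D|E}(P)=R^TJR'$. Here $J$ is
the joint distribution of $(X_u,X_v)$, and $R$ and $R'$ give the distributions
of $X_D$ given $X_u$ and of $X_E$ given $X_v$. The matrices $R$ and $R'$ are the
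same under $s$ and $s'$, and they have rank $\kappa$ by the same example. So $J$
is the same too. The matrices $J$ have positive marginals, so they determine the
root distribution and all transition matrices.
\end{proof}

Let $e_1,\dots,e_4$ be the unit vectors and let $o$ be their average. The
Jukes-Cantor matrix with parameter $\lambda$ has rows
$\lambda e_x+(1-\lambda)o$. It is $I$ for $\lambda=1$, and it is positive and
invertible for $0<\lambda<1$.

\begin{lemma}\label{lem:JC}
If $k\ge2$ and $r\le2^k-k$, then JC has a star system on $k$ leaves.
\end{lemma}

\begin{proof}
Let $M_{ij}$ have parameter $\lambda_{ij}$, and put
$\lambda_i^S=\prod_{j\in S}\lambda_{ij}$ for $S\subseteq[k]$. Each $r\times r$
minor of the $r\times2^k$ matrix $(\lambda_i^S)$ is a nonzero polynomial,
because its $r!$ terms are distinct monomials. Choose the $\lambda_{ij}$ in
$(0,1)$ so that none of these minors vanishes.

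Identify the states with $\mathbb{Z}_2\times\mathbb{Z}_2$. Then $M_{ij}$ fixes
the trivial character and multiplies the other three characters by
$\lambda_{ij}$. Suppose that $\sum_{i,x}t_{i,x}\tau_{i,x}=0$. Pairing with a
product of characters $\chi_1\otimes\dots\otimes\chi_k$ gives
\begin{equation}\label{eq:char}
\sum_i\lambda_i^S\sum_xt_{i,x}\chi(x)=0,
\qquad\text{where } S=\{j:\chi_j\ne1\},\quad\chi=\chi_1\cdots\chi_k .
\end{equation}
When $\#S\ge2$, every character is a product of $\#S$ nontrivial ones. The
trivial character also occurs with $S=\emptyset$, and the others with $S=\{1\}$.
So for each $\chi$, equation \eqref{eq:char} holds for at least $2^k-k\ge r$
sets $S$. Hence $\sum_xt_{i,x}\chi(x)=0$ for all $i$ and $\chi$, and all
$t_{i,x}$ vanish.
\end{proof}

The final step uses the linear relations that JC imposes on two leaves. These
are the relations behind Lake's invariants \cite{Lake}.

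\begin{proof}[Proof of Theorem~\ref{thm:JC}]
The model $\mu$ is positive. By Lemma~\ref{lem:single} we may assume $r\ge2$,
and so $k\ge2$. The system of Lemma~\ref{lem:JC} is also a star system for
$\mu$. Its two-leaf marginals lie in the span of the twelve tensors
\[
e_x\otimes e_x,\qquad e_x\otimes o,\qquad o\otimes e_x\qquad(x\in[4]).
\]
These satisfy $\sum_xe_x\otimes o=4\,o\otimes o=\sum_xo\otimes e_x$, so
$\omega\le11$. Placing one leaf that carries $I$ in front gives a system on
$k+1$ leaves. Its two-leaf marginals lie in the span of the $e_x\otimes e_x$ and
$e_x\otimes o$, so $\omega'\le8$. Since $11+8<4^2+4$,
Proposition~\ref{prop:general} identifies the $\pi_i$ and $P_i$, and
Lemma~\ref{lem:single} then identifies the $T_i$ and $s_i$.
\end{proof}

\end{document}
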